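\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[algoruled,linesnumbered,noend]{algorithm2e}

\newtheorem{Thm}{Theorem}[section]
\newtheorem{Lem}[Thm]{Lemma}
\theoremstyle{definition}
\newtheorem{Def}{Definition}[section]
\newcommand{\cost}{\operatorname{cost}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\OPT}{\mathrm{OPT}}

\title{An Efficient PTAS for Consensus and Correlation Clustering with Missing
Data and a Fixed Number of Clusters}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consensus Clustering summarizes several partitions by one that contradicts them
on as few pairs as possible. When the output has at most $k$ sets, this problem
and Correlation Clustering have approximation schemes, provided that all pairs
of elements are compared. We allow missing comparisons and prove that both
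minimization problems have a deterministic $(1+\epsilon)$-approximation in time
$\varphi(k,\tau,\epsilon)N^{O(1)}$, where $N$ is the input length and $\tau$ is
the clique-width of the pattern of observations. The observed values are
arbitrary. The scheme extends to weighted instances and to Boolean low-rank
approximation with missing entries. Its main tool is a sketch of constant
dimension whose error does not grow when it is compressed repeatedly along a
network. We also show that no constant ratio is possible if clique-width is
replaced by mim-width, unless $\mathrm{FPT}=\mathrm{W}[1]$, and that Consensus
Clustering with $k\ge2$ clusters is NP-hard on two input partitions.
\end{abstract}

\section{Introduction}

Gene expression experiments are noisy, and a grouping of genes deserves more
trust when it recurs across many of them. Filkov and Skiena~\cite{FS} proposed
to record each experiment as a partition of the genes and to compute the
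partition that contradicts these records on the fewest pairs. This is
\textsc{Minimum Consensus Clustering}. The model assumes that every experiment
measures every gene. Data collected from several laboratories seldom meet this
assumption, because platforms cover different genes and unreliable measurements
are discarded. Each experiment then partitions only a subset of the genes, so
that some pairs are compared many times and others never.

With complete data the problem has constant-factor approximations~\cite{ACN} and
is APX-hard on three input partitions~\cite{BDDJ}. Bonizzoni, Della Vedova and
Dondi~\cite{BDD} considered outputs with at most $k$ sets, for constant $k$.
They gave a polynomial time approximation scheme (PTAS), and proved that three
input partitions still make the problem NP-hard. A PTAS was also obtained by
Coleman and Wirth~\cite{CW}.

These schemes descend from work on \textsc{Minimum Correlation
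Clustering}~\cite{BBC}, where the edges of a graph are marked as similar or
dissimilar and a partition should contradict few marks. For complete graphs and
constant $k$, Giotis and Guruswami~\cite{GG} gave a PTAS, and Karpinski and
Schudy~\cite{KS} gave a randomized one with running time
$n^22^{O(k^6/\epsilon^2)}$. Both place an element by comparing it with a small
random sample, and so both depend on density. The paper~\cite{BDD} ends by
suggesting that more general versions of the two problems should be within reach
of approximation schemes. Some restriction is necessary. On arbitrary graphs the
problem contains $k$-coloring when $k\ge3$. When $k=2$ it contains Min-UnCut, for
which a recent preprint proves every constant ratio NP-hard~\cite{OAI}.

We show that it suffices for the \emph{pattern} of observations to have bounded
clique-width. For consensus the pattern is the graph that records which
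experiment measures which gene. For correlation clustering it is the input graph
without its marks. Such patterns can mix sparse parts with dense parts of many
different sizes. They include complete data, any bounded number of experiments
with arbitrary gaps, any number of experiments on nested sets of genes, all
cographs, and all graphs of bounded treewidth. Nothing is assumed about the
outcomes of the observations, so the usual exact algorithms for bounded
clique-width do not apply: the problems are NP-hard already on complete
patterns. Our scheme is deterministic, and it is an \emph{efficient} PTAS,
meaning that the exponent of its running time is an absolute constant. To our
knowledge, the earlier efficient schemes are randomized even for complete data.

The closest earlier result is due to DeHaan and Lee~\cite{DL}, who give a PTAS
for \emph{maximum} constraint satisfaction of arity two on graphs of bounded
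rank-width, or equivalently bounded clique-width (see also~\cite{AA} for Max-Cut
on interval graphs). For correlation clustering their result bounds the error by
$\epsilon$ times the number of edges. This gives no ratio for the number of
disagreements, which is far smaller than the number of edges whenever the data
have a good clustering. Our error is $\epsilon$ times the optimum. The same
algorithm approximates a binary matrix with missing entries by one of Boolean or
$\mathrm{GF}(2)$ rank $\rho$. Schemes for complete matrices are given
in~\cite{Ban,Fomin}. When the diagonal is missing, Musco, Musco and
Woodruff~\cite{MMW} obtain ratio $O(\log n)$ with Boolean rank $O(\rho\log n)$.
We obtain ratio $1+\epsilon$ with rank $\rho$, for every pattern of bounded
clique-width.

The proof borrows several ideas. Low-rank approximations are known to preserve
clustering costs~\cite{FSS,Cohen}, and they have been used to maximize
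agreements in correlation clustering~\cite{Asteris}. Our compression step is the
shrinking step of the Frequent Directions sketch~\cite{Liberty,GLPW}. Rounding
the counters of a dynamic program to powers of $1+\eta$ follows
Lampis~\cite{Lampis}. The new ingredient is Lemma~\ref{lem:sketch}. It shows
that the shrinking step can be applied at every gate of an arbitrary acyclic
network, with a total relative error that depends on neither the size nor the
depth of the network.

In Section~\ref{sec:hard} we prove three lower bounds. Exact optimization is
NP-hard on two complete input partitions, the case not covered by~\cite{BDD}.
For $k\ge3$, our scheme covers every approximable class of patterns that arises
from a minor-closed class by duplicating genes and experiments. Finally, the
scheme does not extend from clique-width to the more general parameter
mim-width.

\section{The problem}
\label{sec:problem}

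Let $V$ be a set of $n$ elements, and write $[k]=\{1,\dots,k\}$. We describe a
partition of $V$ into at most $k$ sets by a \emph{labeling} $x:V\to[k]$.

\begin{Def}
An instance of \textsc{$k$-Min-PCC} (consensus of partial partitions) consists
of partitions $\pi_1,\dots,\pi_l$ of subsets $V_1,\dots,V_l$ of $V$. Let
$d(x,\pi_i)$ be the number of pairs in $V_i$ that are together in exactly one of
$x$ and $\pi_i$. The goal is to minimize $\sum_i d(x,\pi_i)$ over all labelings.
The \emph{pattern} is the bipartite graph that joins $v\in V$ to $i\in[l]$ when
$v\in V_i$.

An instance of \textsc{$k$-Min-Corr} is a graph on $V$ with a sign on every
edge. The goal is to minimize the number of positive edges between clusters plus
the number of negative edges inside clusters. The \emph{pattern} is the graph
without its signs.
\end{Def}

When all $V_i$ equal $V$, the first problem is the problem
\textsc{$k$-Min-CC}$(l)$ of~\cite{BDD}.

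We use clique-width only through rank decompositions. A \emph{rank
decomposition} of a graph is a tree of maximum degree three whose leaves are the
vertices of the graph. Each tree edge splits the vertices into two sides. The
decomposition has width at most $\tau$ if the adjacency matrix between the two
sides always has rank at most $\tau$ over $\mathrm{GF}(2)$. The least possible
width is the \emph{rank-width} $\mathrm{rw}$. It is related to clique-width by
$\mathrm{rw}\le\mathrm{cw}\le2^{\mathrm{rw}+1}-1$~\cite{OS}, and to treewidth by
$\mathrm{rw}\le\mathrm{tw}+1$~\cite{Oum}. An optimal decomposition can be found
in cubic time, up to a factor that depends only on $\mathrm{rw}$~\cite{HO}.

Both clustering problems are cases of one weighted problem. For matrices
$A,B\in\mathbb R^{V\times V}$ and nonnegative weights $w$, put
\[
\langle A,B\rangle_w=\sum_{u,v}w(u,v)A(u,v)B(u,v),\qquad
\|A\|_w^2=\langle A,A\rangle_w .
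\]
We write $A_v$ for column $v$ of $A$. The symbol $\|\cdot\|$ denotes the
Euclidean norm of a vector or the operator norm of a matrix, and
$\|\cdot\|_F$ denotes the Frobenius norm.

\begin{Def}
An instance of \textsc{$k$-Fit} consists of nonnegative integer weights $w$ on
$V\times V$, matrices $S\in\mathbb Q^{V\times V}$ and $P\in\mathbb Q^{k\times k}$,
and functions $f_v:[k]\to\mathbb Q_{\ge0}$. For a labeling $x$ let
$M_x(u,v)=P(x_u,x_v)$. The goal is to minimize
\[
\cost(x)=\sum_v f_v(x_v)+\|S-M_x\|_w^2 .
\]
\end{Def}

For \textsc{$k$-Min-Corr}, let $P$ be the identity, let $w$ be the adjacency
matrix of the pattern, let $S$ indicate the positive edges, and let $f_v=0$. For
\textsc{$k$-Min-PCC}, let $P$ be the identity, let $w(u,v)$ count the sets $V_i$
that contain $u$ and $v$, and let $S(u,v)$ be the fraction of the corresponding
$\pi_i$ that keep $u$ and $v$ together (zero if there are none). For
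$M\in\{0,1\}$ we have
\[
S(1-M)+(1-S)M=(S-M)^2+S(1-S),
\]
so we take for $f_v$ the constant $\sum_uw(u,v)S(u,v)(1-S(u,v))$. In both cases
$\cost(x)$ is exactly twice the original objective.

The algorithm receives the weights in the following form.

\begin{Def}
A \emph{network} for $w$ is a simple acyclic digraph whose nodes are called
\emph{gates}. Each $v\in V$ has its own input gate $v^-$, with no entering arcs,
and its own output gate $v^+$, with no leaving arcs. The number of paths from
$u^-$ to $v^+$ must equal $w(u,v)$. The \emph{depth} is the length of a longest
path. The network has \emph{width} $\omega$ if it comes with a tree
decomposition into bags of at most $\omega$ gates, in which every gate shares a
bag with all its predecessors and every $v^-$ shares a bag with $v^+$.
\end{Def}

\begin{Lem}
\label{lem:network}
Given a rank decomposition of width $\tau$ of a graph with $p\ge2$ vertices, we
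can construct a network of width $2^{O(\tau)}$ and depth $O(\log p)$ for its
adjacency matrix, in time $2^{O(\tau)}p^{O(1)}$. If the graph is the pattern of
an instance of \textsc{$k$-Min-PCC}, the same holds for the weights of that
instance.
\end{Lem}

\begin{proof}
We first balance the decomposition, in the manner of~\cite{CK}. We may assume
that its tree has $O(p)$ nodes. A \emph{piece} is a subtree that is joined to
the rest of the tree by at most four edges. Starting from the whole tree, we
split each piece in two by deleting an edge, until only single nodes remain. If
at most three edges leave the piece, we choose the edge so that each half has at
most $3/4$ of the nodes. If four edges leave it, we choose an edge that
separates two of them from the other two, so that three edges leave each half.
Both choices are possible because degrees are at most three. The recursion has
depth $O(\log p)$.

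Discard the pieces that contain no vertex of the graph, and suppress the nodes
of the recursion that are left with one child. We obtain a rooted binary tree of
height $O(\log p)$ whose nodes are vertex sets $A$ and whose leaves are the
singletons. The complement of $A$ is a union of at most four sides of the
original decomposition, so the adjacency matrix between $A$ and its complement
has rank at most $4\tau$. Hence the vertices of $A$ fall into at most
$2^{4\tau}$ \emph{classes} according to their neighbors outside $A$. Each class
of a child lies in one class of its parent. Between two classes of sibling
nodes, either all edges are present or none is.

For each class $C$ of each node create gates $C^\uparrow$ and $C^\downarrow$. If
$C$ lies in the class $C'$ of the parent, add the arcs
$C^\uparrow\to C'^{\uparrow}$ and $C'^{\downarrow}\to C^\downarrow$. If $C$ is
completely joined to a class $C'$ of the sibling, add the arc
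$C^\uparrow\to C'^{\downarrow}$. Let $v^-$ and $v^+$ be the upward and the
downward gate of the leaf $\{v\}$. A path from $u^-$ to $v^+$ must climb, cross
between the children of the lowest common ancestor of $u$ and $v$, and descend.
There is one such path if $uv$ is an edge, and none otherwise. For each internal
node form a bag from its gates and those of its two children. These bags have
the required properties and contain at most $6\cdot2^{4\tau}$ gates.

For \textsc{$k$-Min-PCC} take two copies of this network and unite corresponding
bags. For every $i\in[l]$ add an arc from $i^+$ in the first copy to $i^-$ in
the second. For $v\in V$ use the input gate of the first copy and the output
gate of the second. There is then one path from $u^-$ to $v^+$ for each $V_i$
that contains $u$ and $v$.
\end{proof}

\section{The PTAS}
\label{sec:ptas}

This section proves the following two theorems. In both, $N$ is the length of
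the input and $0<\epsilon\le1$.

\begin{Thm}
\label{thm:fit}
Given an instance of \textsc{$k$-Fit} and a network of width $\omega$ and depth
at most $h\ge1$ for its weights, a labeling of cost at most $(1+\epsilon)\OPT$
can be computed deterministically in time
\[
(2k\omega h/\epsilon)^{O(\omega k^3/\epsilon^2)}\,N^{O(1)} .
\]
If the number of elements with each label is prescribed, the same holds with an
additional factor $n^{O(k)}$ in the running time.
\end{Thm}

Since $h\le N$, this is a PTAS for all weights that are given by networks of
bounded width. For logarithmic depth it is an efficient PTAS.

\begin{Thm}
\label{thm:main}
There is a computable function $\varphi$ such that the following problems have a
deterministic $(1+\epsilon)$-approximation in time
$\varphi(k,\tau,\epsilon)N^{O(1)}$ on patterns of clique-width at most $\tau$:
\begin{enumerate}
\item \textsc{$k$-Min-PCC}, with any number of input partitions;
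\item \textsc{$k$-Min-Corr};
\item finding a matrix of Boolean rank, or of $\mathrm{GF}(2)$ rank, at most
$\rho$ that differs from a partially observed binary matrix in the fewest
observed entries. Here $k=2^\rho$, and the pattern is the bipartite graph of the
observed entries.
\end{enumerate}
\end{Thm}

The algorithm repeatedly improves a labeling $y$. Let $E=S-M_y$ be its residual.
For any other labeling $x$, the difference $\Delta=M_x-M_y$ has rank at most
$2k$, and
\begin{equation}
\label{eq:expand}
\cost(x)=\sum_vf_v(x_v)+\|E\|_w^2+\|\Delta\|_w^2-2\langle E,\Delta\rangle_w .
\end{equation}
The term $\|\Delta\|_w^2$ does not involve $S$, and it can be computed by
counting labels along the network. The difficulty lies in the last term, since
$E$ is arbitrary. We approximate it by passing vectors of constant dimension
along the network. The error will be a small multiple of $\|E\|_w\|\Delta\|_w$,
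and hence of $\cost(x)+\cost(y)$, however large the total weight is. Dynamic
programming then minimizes the approximate objective over all $x$.

We may assume that $1/\epsilon$ is an integer. Let $m$ be the number of gates,
and set
\[
\theta=\frac{\epsilon}{60},\qquad r=\frac{4k}{\theta^2},\qquad
\eta=\frac{\theta}{2kh}.
\]
For a gate $g$, let $\alpha_g(u)$ be the number of paths from $u^-$ to $g$, let
$\beta_g(v)$ be the number of paths from $g$ to $v^+$, and let
$D_g=\diag(\beta_g)$. Paths of length zero are counted. Call a gate \emph{inner}
if it has a predecessor.

\paragraph{The sketch.}
We assign to the gates, in topological order, matrices $Z_g$ with $r$ rows and
with columns indexed by $V$. The matrix $Z_{u^-}$ has a $1$ in position $(1,u)$
and zeros elsewhere. Any other gate without predecessors has $Z_g=0$. For an
inner gate $g$, let $Y_g$ be the matrices of its predecessors stacked
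vertically, and put
\[
\Gamma_g=Y_gED_gE^TY_g^T .
\]
We choose a rational matrix $K_g$ with $r$ rows such that, for $R_g=I-K_g^TK_g$,
\begin{equation}
\label{eq:shrink}
\|K_g\|\le1,\qquad
r\,\bigl\|R_g^{1/2}\Gamma_gR_g^{1/2}\bigr\|\le\tr(R_g\Gamma_g)+\frac{\tr\Gamma_g}{m},
\end{equation}
and we set $Z_g=K_gY_g$. Informally, the second condition says that whatever the
compression discards is spread over at least $r$ directions. We show how to find
$K_g$ at the end of the section, in Lemma~\ref{lem:shrink}. The matrices $K_g$
and $Z_g$ depend on $y$ but not on $x$.

\paragraph{The approximate objective.}
Given a labeling $x$, define the \emph{type} of $u$ as $t_u=(y_u,x_u)\in[k]^2$,
and let $\chi_a\in\{0,1\}^V$ indicate the elements of type $a$. For types
$a=(i,j)$ and $b=(i',j')$ put $\gamma(a,b)=P(j,j')-P(i,i')$. Then
$\Delta_v=\sum_a\gamma(a,t_v)\chi_a$. Define
\[
c_{g,a}=\langle\alpha_g,\chi_a\rangle,\qquad s_{g,a}=Z_g\chi_a .
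\]
At an inner gate, $c_{g,a}$ is the sum of the numbers $c_{p,a}$ over the
predecessors $p$, and $s_{g,a}$ is $K_g$ applied to the stacked vectors
$s_{p,a}$.

We define rounded values $\hat c_{g,a}$ and $\hat s_{g,a}$ by the same
recursion. At gates without predecessors they equal the exact values. At an
inner gate we round $\sum_p\hat c_{p,a}$ up to a member of
$\{0,1,1+\eta,(1+\eta)^2,\dots\}$ to get $\hat c_{g,a}$. We then apply $K_g$ to
the stacked vectors $\hat s_{p,a}$ and round each coordinate towards zero to a
multiple of $\frac{\eta}{r}\lfloor\sqrt{\hat c_{g,a}}\rfloor$ to get
$\hat s_{g,a}$. If $\hat c_{g,a}=0$ we put $\hat s_{g,a}=0$. Finally, with
$z_v=Z_{v^+}E_v$, let
\[
Q(x)=\sum_vf_v(x_v)+\|E\|_w^2+
\sum_{v,a}\Bigl(\gamma(a,t_v)^2\,\hat c_{v^+,a}
-2\gamma(a,t_v)\,\langle z_v,\hat s_{v^+,a}\rangle\Bigr).
\]

\begin{algorithm}[h]
\KwIn{An instance of \textsc{$k$-Fit} and a network for its weights}
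\KwOut{A labeling of cost at most $(1+\epsilon)\OPT$}
$y\gets$ any labeling\;
\While{true}{
  $E\gets S-M_y$\;
  Compute $K_g$ and $Z_g$ for the gates in topological order\;
  $x\gets$ a labeling that minimizes $Q$\;
  \lIf{$\cost(x)\ge(1-\theta)\cost(y)$}{\Return $y$}
  $y\gets x$\;
}
\caption{SketchFit$(k,\epsilon)$}
\label{alg:fit}
\end{algorithm}

\subsection{Analysis of the Algorithm}

We begin with an exact account of what the sketch loses. For an inner gate $g$
and a matrix $A\in\mathbb R^{V\times V}$, put
\[
L_g(A)=R_g^{1/2}Y_gAD_g^{1/2}.
\]
Sums over $g$ below range over the inner gates, and $\preceq$ is the positive
semidefinite order.

\begin{Lem}
\label{lem:conserve}
Every gate satisfies $Z_g^TZ_g\preceq\diag(\alpha_g)$, and every inner gate
satisfies $Y_g^TY_g\preceq\diag(\alpha_g)$. For all $A,B\in\mathbb R^{V\times V}$,
\begin{equation}
\label{eq:conserve}
\langle A,B\rangle_w-\sum_v\langle Z_{v^+}A_v,Z_{v^+}B_v\rangle
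=\sum_g\tr\bigl(L_g(A)^TL_g(B)\bigr).
\end{equation}
In particular, $\sum_g\|L_g(A)\|_F^2\le\|A\|_w^2$.
\end{Lem}

\begin{proof}
A gate without predecessors has $Z_g^TZ_g=\diag(\alpha_g)$. An inner gate, with
$p$ ranging over its predecessors, has
\[
\alpha_g=\sum_p\alpha_p,\qquad Y_g^TY_g=\sum_pZ_p^TZ_p,\qquad
Z_g^TZ_g=Y_g^TY_g-Y_g^TR_gY_g .
\]
Let $\nu(g,g')$ be the number of paths from $g$ to $g'$. Induction in
topological order gives, for every gate $g'$,
\[
Z_{g'}^TZ_{g'}=\diag(\alpha_{g'})-\sum_g\nu(g,g')\,Y_g^TR_gY_g .
\]
Since $R_g\succeq0$, the first two claims follow. For $g'=v^+$ we have
$\alpha_{g'}(u)=w(u,v)$ and $\nu(g,g')=\beta_g(v)$. Multiply the identity by
$A_v^T$ on the left and by $B_v$ on the right, and sum over $v$. This
gives~\eqref{eq:conserve}. The last claim is the case $B=A$.
\end{proof}

The next lemma is the main step. It uses neither the width nor the depth of the
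network.

\begin{Lem}
\label{lem:sketch}
Every matrix $\Delta\in\mathbb R^{V\times V}$ of rank at most $\rho$ satisfies
\[
\Bigl|\langle E,\Delta\rangle_w-\sum_v\langle z_v,Z_{v^+}\Delta_v\rangle\Bigr|
\le\sqrt{\frac{2\rho}{r}}\;\|E\|_w\|\Delta\|_w .
\]
\end{Lem}

\begin{proof}
The product $\alpha_g(u)\beta_g(v)$ counts the paths from $u^-$ to $v^+$ through
$g$, so it is at most $w(u,v)$. By Lemma~\ref{lem:conserve},
\[
\tr\Gamma_g=\sum_v\beta_g(v)\|Y_gE_v\|^2
\le\sum_{u,v}\alpha_g(u)\beta_g(v)E(u,v)^2\le\|E\|_w^2 .
\]
We have $L_g(E)L_g(E)^T=R_g^{1/2}\Gamma_gR_g^{1/2}$. Therefore
\eqref{eq:shrink} implies $r\|L_g(E)\|^2\le\|L_g(E)\|_F^2+\|E\|_w^2/m$. Summing
over the gates and using Lemma~\ref{lem:conserve} again,
\[
\sum_g\|L_g(E)\|^2\le\frac2r\,\|E\|_w^2 .
\]
The matrix $L_g(\Delta)$ has rank at most $\rho$, so the sum of its singular
values is at most $\sqrt\rho\,\|L_g(\Delta)\|_F$. It follows that
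\[
\bigl|\tr\bigl(L_g(E)^TL_g(\Delta)\bigr)\bigr|
\le\sqrt\rho\,\|L_g(E)\|\,\|L_g(\Delta)\|_F .
\]
By~\eqref{eq:conserve} and the Cauchy--Schwarz inequality, the error to be
bounded is at most
\[
\sqrt\rho\,\Bigl(\sum_g\|L_g(E)\|^2\Bigr)^{1/2}
\Bigl(\sum_g\|L_g(\Delta)\|_F^2\Bigr)^{1/2}
\le\sqrt{\frac{2\rho}{r}}\;\|E\|_w\|\Delta\|_w .\qedhere
\]
\end{proof}

We turn to the errors caused by rounding.

\begin{Lem}
\label{lem:round}
For every labeling $x$, gate $g$ and type $a$,
\[
c_{g,a}\le\hat c_{g,a}\le(1+\theta)c_{g,a},\qquad
\|\hat s_{g,a}\|^2\le\hat c_{g,a},\qquad
\|\hat s_{g,a}-s_{g,a}\|\le\frac{\theta}{k}\sqrt{c_{g,a}} .
\]
\end{Lem}

\begin{proof}
We omit the index $a$, and use induction on the length $j\le h$ of a longest
path ending at $g$. For $j=0$ the values are exact and $\|s_g\|^2=c_g$.

A sum $\sum_p\hat c_p$ is zero or at least one, so rounding multiplies it by at
most $1+\eta$. Thus $c_g\le\hat c_g\le(1+\eta)^jc_g$, and
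$(1+\eta)^h\le1+2\eta h\le1+\theta$.

Neither $K_g$ nor rounding towards zero increases a norm. Hence
$\|\hat s_g\|^2\le\sum_p\|\hat s_p\|^2\le\sum_p\hat c_p\le\hat c_g$. When
$\hat c_g=0$, the same chain shows that all $\hat s_p$ vanish, so no error is
made by setting $\hat s_g=0$.

For the last claim we show that $\|\hat s_g-s_g\|\le2\eta j\sqrt{c_g}$. Since
$\|K_g\|\le1$, the error inherited from the predecessors is at most
\[
\Bigl(\sum_p\|\hat s_p-s_p\|^2\Bigr)^{1/2}
\le2\eta(j-1)\Bigl(\sum_pc_p\Bigr)^{1/2}=2\eta(j-1)\sqrt{c_g}.
\]
Rounding the $r$ coordinates adds at most $\eta\sqrt{\hat c_g}\le2\eta\sqrt{c_g}$.
Finally, $2\eta h=\theta/k$.
\end{proof}

\begin{Lem}
\label{lem:Q}
Every labeling $x$ satisfies
$|Q(x)-\cost(x)|\le8\theta\,(\cost(x)+\cost(y))$.
\end{Lem}

\begin{proof}
Let $\Delta=M_x-M_y$. By the definitions,
\begin{gather*}
\|\Delta\|_w^2=\sum_{v,a}\gamma(a,t_v)^2c_{v^+,a},\\
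\sum_v\langle z_v,Z_{v^+}\Delta_v\rangle
=\sum_{v,a}\gamma(a,t_v)\langle z_v,s_{v^+,a}\rangle .
\end{gather*}
Replacing $c$ by $\hat c$ changes the first sum by at most $\theta\|\Delta\|_w^2$.
By Lemma~\ref{lem:sketch} with $\rho=2k$, the second sum differs from
$\langle E,\Delta\rangle_w$ by at most $\theta\|E\|_w\|\Delta\|_w$. As there are
$k^2$ types, replacing $s$ by $\hat s$ changes the second sum by at most
\begin{align*}
\frac\theta k\sum_v\|z_v\|\sum_a|\gamma(a,t_v)|\sqrt{c_{v^+,a}}
&\le\theta\sum_v\|z_v\|\Bigl(\sum_a\gamma(a,t_v)^2c_{v^+,a}\Bigr)^{1/2}\\
&\le\theta\|E\|_w\|\Delta\|_w .
\end{align*}
The last step uses $\sum_v\|z_v\|^2\le\|E\|_w^2$, which follows from
Lemma~\ref{lem:conserve}. Comparing $Q$ with~\eqref{eq:expand}, we get
\[
|Q(x)-\cost(x)|\le\theta\|\Delta\|_w^2+4\theta\|E\|_w\|\Delta\|_w
\le3\theta\|\Delta\|_w^2+2\theta\|E\|_w^2 .
\]
The functions $f_v$ are nonnegative and $\Delta=E-(S-M_x)$. Hence
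$\|E\|_w^2\le\cost(y)$ and $\|\Delta\|_w^2\le2\cost(x)+2\cost(y)$, and the lemma
follows.
\end{proof}

It remains to show that the steps of the algorithm can be carried out within the
stated time.

\begin{Lem}
\label{lem:dp}
A labeling that minimizes $Q$ can be found with
$(2k\omega h/\epsilon)^{O(\omega k^3/\epsilon^2)}N^{O(1)}$ arithmetic operations.
Prescribing the number of elements with each label adds a factor $n^{O(k)}$.
\end{Lem}

\begin{proof}
Give each gate a variable. The variable of $v^-$ is the label $x_v$, which
determines the values $\hat c$ and $\hat s$ at $v^-$. The values at the other
gates without predecessors are zero. The variable of an inner gate is the tuple
$(\hat c_{g,a},\hat s_{g,a})_{a\in[k]^2}$.

A gate has fewer than $\omega$ predecessors, so $c_{g,a}\le\omega^h$ and
$\hat c_{g,a}$ has $O(h\log\omega/\eta)$ possible values. Once $\hat c_{g,a}$ is
fixed, the bound $\|\hat s_{g,a}\|^2\le\hat c_{g,a}$ leaves at most $4r/\eta+1$
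values for each of the $r$ coordinates of $\hat s_{g,a}$. Every variable thus
has an explicit domain of size at most
$q=(2k\omega h/\epsilon)^{O(k^3/\epsilon^2)}$.

Require the variable of each inner gate to follow from those of its predecessors
by the rounded recursion. The assignments that satisfy these constraints
correspond one-to-one to the labelings. Apart from a constant, $Q$ is a sum of
terms that each depend on the variables of $v^-$ and $v^+$ for one $v$. So every
constraint and every term lies within a bag. The standard dynamic program on a
tree decomposition~\cite{BB} finds a minimum with $q^{O(\omega)}N^{O(1)}$
operations. For prescribed sizes, each table entry also records how many of the
input gates already eliminated carry each label.
\end{proof}

\begin{Lem}
\label{lem:shrink}
A matrix $K_g$ that satisfies~\eqref{eq:shrink} and has dyadic entries of
$O(\log(\omega rm))$ bits can be computed in time polynomial in $\omega r$,
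$\log m$ and the length of $\Gamma_g$.
\end{Lem}

\begin{proof}
We omit the index $g$. The matrix $\Gamma$ is positive semidefinite, and its
order $d$ satisfies $r\le d\le\omega r$. If $\Gamma=0$, take $K=0$. Otherwise
scale $\Gamma$ so that $\tr\Gamma=1$, and let $\zeta=1/(10dm)$. Jacobi's
eigenvalue method~\cite{GVL} gives, in polynomial time and to the required
precision, orthonormal vectors $e_1,\dots,e_d$ and numbers
$\lambda_1\ge\dots\ge\lambda_d\ge0$ with sum one such that
$\Gamma'=\sum_i\lambda_ie_ie_i^T$ satisfies $\|\Gamma-\Gamma'\|\le\zeta$.

For $i\le r$, let row $i$ of $K'$ be $\sqrt{1-\lambda_r/\lambda_i}\;e_i^T$, or
zero if $\lambda_i=0$. This is the shrinking step of~\cite{Liberty}. Then
$\|K'\|\le1$, and for $R'=I-K'^TK'$ the eigenvalues of
$R'^{1/2}\Gamma'R'^{1/2}$ are the numbers $\min(\lambda_i,\lambda_r)$. The
largest $r$ of them are equal, so
\[
r\,\|R'^{1/2}\Gamma'R'^{1/2}\|\le\tr(R'\Gamma').
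\]

Compute a dyadic matrix $K$ with $\|K-(1-\zeta)K'\|\le\zeta$. Then $\|K\|\le1$
and $\|R-R'\|\le4\zeta$. For positive semidefinite $A$ and $B$, the matrices
$A^{1/2}BA^{1/2}$ and $B^{1/2}AB^{1/2}$ have the same eigenvalues. Also
$R,R',\Gamma,\Gamma'$ all have norm at most one. By Weyl's inequality, replacing
$\Gamma'$ by $\Gamma$ and then $R'$ by $R$ moves each eigenvalue by at most
$5\zeta$. The displayed inequality therefore holds for $R$ and $\Gamma$ up to an
additive term $5\zeta(r+d)\le1/m$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fit}]
Consider the last iteration of Algorithm~\ref{alg:fit}, and let $x^*$ be an
optimal labeling. By Lemma~\ref{lem:Q},
\[
(1-8\theta)\cost(x)-8\theta\cost(y)\le Q(x)\le Q(x^*)
\le(1+8\theta)\OPT+8\theta\cost(y).
\]
Since $\cost(x)\ge(1-\theta)\cost(y)$, we obtain
$(1-25\theta)\cost(y)\le(1+8\theta)\OPT$. With $\theta=\epsilon/60$ this gives
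$\cost(y)\le(1+\epsilon)\OPT$.

All nonzero costs lie between $2^{-N^{O(1)}}$ and $2^{N^{O(1)}}$. Every
iteration but the last multiplies the cost by less than $1-\theta$, so there are
$N^{O(1)}/\theta$ iterations. The entries of $Z_g$ are dyadic numbers of
$O(h\log(\omega rm))$ bits, and all other numbers have length polynomial in $N$
and $1/\epsilon$. The running time follows from Lemmas~\ref{lem:dp}
and~\ref{lem:shrink}. With prescribed sizes, start from a feasible $y$ and
minimize $Q$ over the feasible labelings. The analysis is unchanged.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The first two problems were written as instances of \textsc{$k$-Fit} in
Section~\ref{sec:problem}. For the third, let $V$ consist of the rows and the
columns, let the labels be the vectors in $\{0,1\}^\rho$, and let $P$ be their
Boolean or $\mathrm{GF}(2)$ inner product. Let $w$ be the adjacency matrix of
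the pattern, let the symmetric matrix $S$ hold the observed entries, and let
$f_v=0$. The cost is twice the number of errors.

In each case compute a rank decomposition of width at most $\tau$~\cite{HO}.
Lemma~\ref{lem:network} gives a network with $\omega=2^{O(\tau)}$ and
$h=O(\log N)$, to which we apply Theorem~\ref{thm:fit}. For every exponent $c$,
the factor $(\log N)^c$ is at most $N$ times a computable function of $c$. The
running time therefore has the stated form.
\end{proof}

\section{NP-hardness and W[1]-hardness}
\label{sec:hard}

We first consider complete data. Without a bound on the number of clusters,
either of two input partitions is an optimal consensus, by the triangle
inequality. With the bound, two inputs are already hard. Like the reduction for
three inputs in~\cite{BDD}, ours starts from Minimum Bisection and replaces each
vertex by a large set.

\begin{Thm}
\label{thm:two}
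For every fixed $k\ge2$, \textsc{$k$-Min-CC}$(2)$ is NP-hard. It has no fully
polynomial approximation scheme unless $\mathrm P=\mathrm{NP}$.
\end{Thm}

\begin{proof}
Minimum Bisection is NP-hard~\cite{GJS}. Let $G$ be a simple graph with an even
number $n$ of vertices and $m\ge1$ edges. Orient its edges arbitrarily and put
$B=7m^2$. The universe consists of a set $X_v$ of $B$ elements for each vertex
$v$, one element $y_e$ for each edge $e$, and sets $W_1,\dots,W_{k-2}$ of $nB/2$
elements each. Every $W_j$ is a set of both input partitions. The other sets of
$\pi_1$ are $X_v\cup\{y_e:e\text{ leaves }v\}$, and the other sets of $\pi_2$
are $X_v\cup\{y_e:e\text{ enters }v\}$.

An optimal solution splits no $X_v$ and no $W_j$. Indeed, two elements of such a
set relate in the same way to all other elements. If they are separated, one of
them can join the other without raising the cost of its pairs with the other
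elements, and this saves $2$ on the pair itself. From now on we consider only
solutions that split none of these sets.

Let $s(a,b)$ be the number of inputs that keep $a$ and $b$ together. The pair
costs $s(a,b)$ if it is separated, and $2-s(a,b)$ otherwise. Since the total
number of elements is fixed, the cost of a solution $C_1,\dots,C_k$, with empty
sets allowed, is
\[
c_0+\sum_{j=1}^k\bigl(|C_j|-nB/2\bigr)^2
+2\sum_{\{a,b\}\text{ separated}}s(a,b),
\]
where $c_0$ is an easily computed number that depends only on the instance.

Call a solution \emph{balanced} if each cluster has exactly $nB/2$ elements
other than the $y_e$. In an unbalanced solution some cluster has at least
$nB/2+B$ elements, so the cost is at least $c_0+B^2$. In a balanced solution,
let $t\le2m$ be the number of incidences $(e,v)$ for which $y_e$ is separated
from $X_v$. The sum of squares is at most $m^2$, and the pairs $\{y_e,y_{e'}\}$
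contribute at most $m^2$ to the last term. So the cost lies between $c_0+2Bt$
and $c_0+2Bt+2m^2<c_0+B^2$. Optimal solutions are therefore balanced.

In a balanced solution the sets $W_j$ occupy $k-2$ different clusters, and the
other two clusters define a bisection of $G$. The number $t$ is at least the
number of edges cut, with equality when each $y_e$ is placed with the tail of
$e$. Every bisection arises in this way. Hence the minimum bisection has size
$\lfloor(\OPT-c_0)/(2B)\rfloor$. Costs are polynomially bounded integers, so a
fully polynomial scheme would compute $\OPT$ exactly.
\end{proof}

The next theorem shows that Theorem~\ref{thm:main} reaches the exact limit of
approximability in a natural family of patterns. For a class $\mathcal G$ of
graphs, a \emph{$\mathcal G$-pattern} is a pattern obtained from a bipartite
member of $\mathcal G$ by replacing each vertex with one or more copies that
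have the same neighbors. The copies model genes that are measured together and
experiments that share a platform.

\begin{Thm}
\label{thm:minor}
Let $k\ge3$ be fixed and let $\mathcal G$ be minor-closed. If some planar graph
is missing from $\mathcal G$, then \textsc{$k$-Min-PCC} has an efficient PTAS on
$\mathcal G$-patterns. Otherwise it is NP-hard to decide whether an instance
with a $\mathcal G$-pattern has optimum zero, so no approximation ratio is
achievable unless $\mathrm P=\mathrm{NP}$.
\end{Thm}

\begin{proof}
In the first case $\mathcal G$ has bounded treewidth~\cite{RS}, and so bounded
rank-width. In a rank decomposition, replace each leaf by a binary tree on the
copies of its vertex. The old cuts keep their rank and the new cuts have rank at
most one. Thus Theorem~\ref{thm:main} applies.

In the second case we reduce from $3$-coloring of a connected planar graph $G$
with at least one edge~\cite{GJS}. Each vertex $v$ gives elements
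$v_0,\dots,v_{k-3}$. Each edge $uv$ gives the partial partition with sets
$\{u_0\}$, $\{v_0\}$ and $\{u_j,v_j\}$ for $1\le j\le k-3$. The pattern is
obtained from the subdivision of $G$, which is planar, by copying vertices. As
$G$ is connected, a solution of cost zero gives one label to all elements with
the same index $j\ge1$. These $k-3$ labels are distinct, and the elements $v_0$
form a proper coloring of $G$ with the other three. Conversely, every proper
$3$-coloring gives a solution of cost zero.
\end{proof}

The \emph{mim-width} of a graph~\cite{Vat} is defined like rank-width, except
that a cut is measured by the size of a largest induced matching in the
bipartite graph of its crossing edges. It is at most the rank-width. Many exact
algorithms extend from bounded clique-width to bounded mim-width, but our scheme
does not.

\begin{Thm}
\label{thm:mim}
Unless $\mathrm{FPT}=\mathrm W[1]$, no polynomial time algorithm approximates
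\textsc{$7$-Min-Corr} within a constant ratio, even when all edges are negative
and the pattern is given with a decomposition of mim-width at most $30$.
\end{Thm}

\begin{proof}
We reduce from Grid Tiling with $\le$, which is W[1]-hard with parameter
$\kappa$ \cite[Section~14.4]{Cygan}. Each cell $(i,j)\in[\kappa]^2$ has a
nonempty list of pairs of integers. We must choose a pair $(a_{i,j},b_{i,j})$
from each list so that $a_{i,j}\le a_{i+1,j}$ and $b_{i,j}\le b_{i,j+1}$
throughout. By repeating pairs we make the length of every list odd and at least
three. Suppose that an integer ratio $\lambda$ is achievable, and put
$B=\lambda\kappa^3+1$ and $L=B^{\kappa+1}$.

We first construct a graph with vertex weights and with lists of allowed colors.
A monochromatic edge costs the product of the weights of its ends. The seven
colors are $0,p_0,p_1,q_0,q_1,c_0,c_1$, with indices read modulo two. For each
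entry $\sigma$ in the list of cell $(i,j)$ create two adjacent vertices:
\begin{itemize}
\item $z_\sigma$, with weight $L$ and allowed colors $\{p_i,q_i,c_j\}$;
\item $u_\sigma$, with allowed colors $\{0,c_j\}$, and with weight $B^i$ if $j$
is odd and $B^{\kappa+1-i}$ if $j$ is even.
\end{itemize}
Join the vertices $z_\sigma$ of each cell in an odd cycle. For $\sigma$ in cell
$(i,j)$ and $\sigma'$ in cell $(i+1,j)$, join $z_\sigma$ to $z_{\sigma'}$ if the
two pairs violate the inequality on first coordinates. For two consecutive
columns, let $\sigma$ lie in row $i$ of the odd one and $\sigma'$ in row $i'$ of
the even one. Join $u_\sigma$ to $u_{\sigma'}$ if $i<i'$, or if $i=i'$ and the
two pairs violate the inequality on second coordinates.

To enforce the allowed colors, add a clique of seven \emph{anchors} of weight
$L$, one for each color. Join every other vertex to the anchors of the colors
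that it is not allowed. To remove the weights, replace each vertex by as many
nonadjacent copies as its weight. Moving all copies of a vertex to the cheapest
of their colors never raises the cost, so the optimum is unchanged. We obtain an
instance of \textsc{$7$-Min-Corr} whose size is a function of $\kappa$ times a
polynomial.

Suppose that the tiling instance has a solution. For each chosen entry $\sigma$,
color $z_\sigma$ with $c_j$ and $u_\sigma$ with $0$. Color the rest of each
cycle alternately with $p_i$ and $q_i$, the remaining vertices $u_\sigma$ with
$c_j$, and each anchor with its own color. The only monochromatic edges join
chosen vertices $u_\sigma,u_{\sigma'}$ with $i<i'$. There are at most $\kappa^3$
of them, and each costs $B^{\kappa+1+i-i'}\le B^\kappa$. Hence $\OPT<L/\lambda$.

Conversely, take a coloring of the weighted graph of cost less than $L$. No edge
at a vertex of weight $L$ is monochromatic, so after renaming the colors every
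vertex has an allowed color. Each odd cycle contains a vertex $z_\sigma$ of
color $c_j$, and the corresponding $u_\sigma$ has color $0$. Choose one such
$\sigma$ in each cell. A violated inequality on first coordinates would give a
monochromatic edge $z_\sigma z_{\sigma'}$. A violated inequality on second
coordinates would give a monochromatic edge $u_\sigma u_{\sigma'}$ of cost
$B^iB^{\kappa+1-i}=L$. So the chosen pairs solve the tiling instance. A
$\lambda$-approximation therefore decides it.

It remains to bound the mim-width. Order the vertices with the anchors first,
then column by column and cell by cell. Within a cell follow the cycle, placing
each $u_\sigma$ right after $z_\sigma$, and keep the copies of a vertex
consecutive. Call a bipartite graph a \emph{chain graph} if the neighborhoods on
one side are nested. Complete bipartite graphs are chain graphs, and so are the
graphs that we placed between consecutive columns and between consecutive cells
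of a column. The edges that leave a prefix of the order are covered by at most
$15$ chain graphs: seven at the anchors, two between columns, two between cells,
three for edges of a cycle, and one for an edge $z_\sigma u_\sigma$. Two edges
of a chain graph that cross the cut in the same direction cannot both belong to
an induced matching. So an induced matching across the cut has at most $30$
edges, and the caterpillar defined by the order is the required decomposition.
\end{proof}

\section{Conclusions}

For a fixed number of clusters, \textsc{Minimum Consensus Clustering} and
\textsc{Minimum Correlation Clustering} have deterministic efficient
approximation schemes on every class of observation patterns of bounded
clique-width, whatever the observed values are. A PTAS exists for all weights
given by networks of bounded width. This confirms, by a different algorithm, the
expectation of~\cite{BDD} that approximation schemes exist for more general
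versions of both problems.

The function $\varphi$ is very large, and on complete graphs the randomized
scheme of~\cite{KS} has a better dependence on the size of the input. We have
not determined the smallest $k$ for which Theorem~\ref{thm:mim} holds. In
particular, we do not know whether \textsc{$2$-Min-Corr} has a PTAS on patterns
of bounded mim-width.

\end{document}
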